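# A Short Proof of the Robust Square-Root Bounds for Battery-Swapping Stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spare batteries needed at a swapping station depend on the square root of an uncertain demand rate. Mak, Rong and Shen (2013) studied the worst-case expectation of this square root when the rate is a linear combination of independent bounded factors with known means and variances. We give a short, self-contained proof of their main result, with the same constants. For a nonnegative rate with nonnegative coefficients, two-point factors are the worst case. For nonnegative factors we obtain their conic upper bound and, under their moment condition, their lower bound. The upper bound is asymptotically tight if the coefficients of variation stay bounded and the largest factor's share of mean demand tends to zero. The only outside tool is Jensen's inequality. Two examples show why the sign condition and the uniformity in the limit, both implicit in the original statements, are needed.

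*Key words:* battery swapping; distributionally robust optimization; moment bounds; Jensen's inequality

## 1. Introduction

Battery swapping lets an electric vehicle continue a long trip without waiting for a recharge. In exchange, every station must hold costly spare batteries. The required stock has one term proportional to the demand rate and a safety term proportional to its square root. Because sites are chosen before demand is seen, the planner must evaluate the safety term without knowing the demand distribution.

Mak, Rong and Shen (2013), henceforth MRS, resolve this difficulty in their Propositions 1–3. These identify the worst-case distribution, bound its value by expressions suitable for conic optimization, and establish asymptotic tightness. Together they justify the objective of the cost-concerned model of MRS, and we take them as that paper's main theorem. Its results on chance constraints are separate and are not treated here.

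In this paper, we derive the theorem from the identity

$$\sqrt u-\sqrt x=(u-x)\cdot\frac1{\sqrt u+\sqrt x}.$$

For $0\le x\le u$, the first factor on the right can serve as a probability weight, and the second is convex in $x$. One use of Jensen's inequality then produces the constants of MRS in exactly their published form. Its equality case gives the worst-case distribution, and the same inequality supplies the monotonicity needed for the lower bound. No dual problem, polynomial majorant, derivative or law of large numbers is required.

We discuss earlier work in §2 and set up the model in §3. The results are stated in §4, and §5 concludes. Complete proofs are in the appendix.

## 2. Literature Review

MRS obtain their Proposition 1 from the moment-problem results of Birge and Dulá (1991) and Popescu (2007). Their bibliography also lists the weighted law of large numbers of Jamison et al. (1965), whose hypotheses resemble those of their Proposition 3. Their proofs appear in an electronic companion that was not available to us, so our comparison rests on the article's own account. We know of no other proof of the three propositions.

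For a single random variable, the two-point bound for functions with a convex derivative is classical (Kreĭn and Nudel'man 1977). Timpanaro (2021, Theorem 4) derives it from supporting hyperplanes. Van Eekelen et al. (2023, §2.2) use strong duality and then optimize over two-point distributions. A shorter standard route, used for the exponential by Bennett (1962), is to construct a quadratic majorant that touches the function at the two support points; see also Marinescu and Niculescu (2023, Remark 4). On that route one must supply the contact points, verify the majorization, and evaluate the resulting expectation. For the square root, a contact point at zero also needs separate treatment, because the slope there is infinite. The proof of Lemma 1 below has none of these steps.

The devices we use have precedents. Applying Jensen's inequality after weighting by the distance to an endpoint is an idea we recall from Pittenger (1990) and Guljaš et al. (1998), and from the second-order bounds of Edirisinghe (1996) and Dokov and Morton (2005). Replacing independent variables one at a time by extremal ones is also standard (e.g., Ben-Tal and Hochman 1972). We claim neither device, nor the univariate inequality itself. Our contribution is to show that, for the square root, this single reweighting gives both the exact worst case and the two conic bounds of MRS with almost no further calculation.

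## 3. Problem Description and Notation

### 3.1. Demand Model

Let $P$ be a finite set of travel paths. The demand rate on path $p$ is $\sum_{l=1}^L\hat\lambda_{pl}\tilde z_l$, where the $\hat\lambda_{pl}$ are constants.

**Assumption 1.** *The factors $\tilde z_1,\dots,\tilde z_L$ are independent. Factor $l$ takes values in $[\underline z_l,\bar z_l]$ and has mean $\mu_l<\bar z_l$ and variance $\sigma_l^2$. The family $\mathbb F$ of joint distributions with these properties is nonempty.*

The formulas of MRS divide by $\bar z_l-\mu_l$, so they too require $\mu_l<\bar z_l$. A constant factor is covered by taking $\sigma_l=0$ and any $\bar z_l>\mu_l$.

### 3.2. Battery Stock at a Station

Fix a station $j$, and let $Y_{jp}\in\{0,1\}$ indicate whether it serves path $p$. Its demand rate is

$$\lambda=\sum_{l=1}^L c_l\tilde z_l,\qquad c_l=\sum_{p\in P}\hat\lambda_{pl}Y_{jp}.$$

For a charging time $t>0$ and a service level $\alpha\in(1/2,1)$, the model prescribes the stock

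$$I=t\lambda+\Phi^{-1}(\alpha)\sqrt{t\lambda},$$

where $\Phi$ is the standard normal distribution function. The mean rate is $M=\sum_l c_l\mu_l$. Since the routing variables are binary,

$$M=\sum_{p\in P}\sum_{l=1}^L\hat\lambda_{pl}\mu_lY_{jp}^2 .$$

The exact worst case needs only the following sign condition.

**Assumption 2.** *Every $c_l$ is nonnegative, and $\sum_l c_l\underline z_l\ge0$.*

For the conic bounds we use the stronger conditions of MRS.

**Assumption 3.** *For all $p$ and $l$, we have $\hat\lambda_{pl}\ge0$, $\underline z_l\ge0$ and $\mu_l>0$.*

Under Assumption 3, set $a_l=\bar z_l/\mu_l>1$ and $b_l=\sigma_l/\mu_l$, and write

$$a=\min_l a_l,\qquad a'=\max_l a_l,\qquad b=\max_l b_l,\qquad b'=\min_l b_l .$$

When $M>0$, let $w_l=c_l\mu_l/M$ be the share of factor $l$ in mean demand. These shares are nonnegative and sum to one.

### 3.3. Two-Point Variables

For $m<u$ and $v\ge0$, let $T(m,v,u)$ denote a random variable that takes the values

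$$m-\frac{v}{u-m}\quad\text{and}\quad u$$

with respective probabilities

$$\frac{(u-m)^2}{(u-m)^2+v}\quad\text{and}\quad\frac{v}{(u-m)^2+v}.$$

Its mean is $m$ and its variance is $v$. Let $\check z_l=T(\mu_l,\sigma_l^2,\bar z_l)$ be independent of each other and of the $\tilde z_l$, and put $\check\lambda=\sum_l c_l\check z_l$.

## 4. Robust Bounds on Expected Battery Stock

This section states one univariate inequality and then the three parts of the theorem, numbered as in MRS.

### 4.1. Worst-Case Distribution

**Lemma 1.** *Let $X$ take values in $[0,u]$, with mean $m<u$ and variance $v$. Then $r=m-v/(u-m)$ is nonnegative, and*

$$E\sqrt X\le\sqrt u-\frac{u-m}{\sqrt u+\sqrt r}.\tag{1}$$

*Equality holds if $X$ takes only one value other than $u$.*

The equality case survives a shift and a positive rescaling of $X$. It can therefore be applied to each factor in turn.

**Proposition 1.** *Under Assumptions 1 and 2, the distribution of $(\check z_1,\dots,\check z_L)$ belongs to $\mathbb F$ and maximizes $E_{\mathbb P}\sqrt\lambda$ over $\mathbb F$. Hence*

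$$\sup_{\mathbb P\in\mathbb F}E_{\mathbb P}[I]=tM+\Phi^{-1}(\alpha)\sqrt t\;E\sqrt{\check\lambda}.$$

MRS first state sign conditions in their Proposition 2, but their Proposition 1 needs one as well. Example 1 in the appendix shows that the formula can fail when some $c_l$ is negative.

### 4.2. Conic Bounds

For $m=1$, the right side of (1) is

$$\psi(u,v)=\sqrt u-\frac{u-1}{\sqrt u+\sqrt{1-v/(u-1)}},\qquad u>1,\quad 0\le v\le u-1.$$

By inspection, $\psi$ is strictly decreasing in $v$, from $\psi(u,0)=1$ to $\psi(u,u-1)=1/\sqrt u$. The constants of MRS are two of its values:

$$\bar\Psi=\psi(a',b'^2/L),\qquad \underline\Psi=\psi(a,b^2).$$

**Proposition 2.** *Under Assumptions 1 and 3,*

$$\sup_{\mathbb P\in\mathbb F}E_{\mathbb P}\sqrt\lambda\le\bar\Psi\sqrt M .$$

*If also $a\ge b^2+1$, then*

$$\sup_{\mathbb P\in\mathbb F}E_{\mathbb P}\sqrt\lambda\ge\underline\Psi\sqrt M .$$

Because $\sqrt M$ is a weighted Euclidean norm of the routing variables, the upper bound gives the second-order cone constraint (12) of MRS. When $a\ge b^2+1$, we have $\bar\Psi\le1$ and $\underline\Psi\ge1/\sqrt a$. This recovers their error guarantee $\bar\Psi/\underline\Psi-1\le\sqrt a-1$.

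### 4.3. Accuracy of the Upper Bound

For $M>0$, define the ratio of the true worst case to its upper bound by

$$\rho=\frac{E\sqrt{\check\lambda}}{\bar\Psi\sqrt M}.$$

**Proposition 3.** *Under Assumptions 1 and 3, if $M>0$, then*

$$1-\tfrac12 b^2\max_l w_l\le\rho\le1.\tag{2}$$

*In particular, let $L\to\infty$ with the paths and routing fixed, $\sum_pY_{jp}\ge1$, and the $b_l$ bounded. Then $\rho\to1$, provided that*

$$\frac{\max_{l\le L}\hat\lambda_{pl}\mu_l}{\sum_{l\le L}\hat\lambda_{pl}\mu_l}\longrightarrow0\qquad\text{for every }p\in P.\tag{3}$$

MRS assume that all factors share the same $a_l$ and $b_l$. Proposition 3 drops this restriction and adds a rate.

They also assume that the denominator in (3) diverges and that each factor's share tends to zero. The latter condition can be read uniformly in $l$, which is (3). It can also be read at $l=L$, as in Jamison et al. (1965), and the appendix shows that this implies (3). If it is read only for each fixed $l$, the conclusion is false (Example 2).

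## 5. Conclusion

For independent bounded factors under the stated sign conditions, the worst-case distribution and both conic bounds of MRS follow from one reweighted application of Jensen's inequality. Asymptotic tightness follows from a variance estimate. The argument also explains the formulas. The lower support point is the mean of the reweighted distribution, and the condition $a\ge b^2+1$ says that the comparison variable $T(1,b^2,a)$ is nonnegative.

## Appendix. Proofs

### A.1. Proof of Lemma 1

The weight $(u-X)/(u-m)$ is nonnegative and has mean one. It therefore defines a new expectation,

$$E^*[\,\cdot\,]=\frac{E[(u-X)\,\cdot\,]}{u-m}.$$

Under this expectation,

$$E^*X=\frac{um-m^2-v}{u-m}=r,$$

so $r\ge0$. The function $x\mapsto1/(\sqrt u+\sqrt x)$ is convex on $[0,u]$, being a decreasing convex function of the concave function $\sqrt x$. Jensen's inequality gives

$$\sqrt u-E\sqrt X=(u-m)\,E^*\!\left[\frac1{\sqrt u+\sqrt X}\right]\ge\frac{u-m}{\sqrt u+\sqrt r}.$$

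The value $u$ receives zero weight. If $X$ has only one other value, then $X$ is constant under $E^*$, and equality holds. ∎

### A.2. Proof of Proposition 1

Take any distribution in $\mathbb F$. The assertion $r\ge0$ of Lemma 1, applied to $\tilde z_l-\underline z_l$, gives

$$\mu_l-\frac{\sigma_l^2}{\bar z_l-\mu_l}\ge\underline z_l .$$

Thus $\check z_l$ takes values in $[\underline z_l,\bar z_l]$, and replacing $\tilde z_l$ by $\check z_l$ keeps us in $\mathbb F$.

This replacement cannot decrease $E\sqrt\lambda$. If $c_l=0$, it changes nothing. Otherwise, condition on the other factors, and let $k$ be their contribution to $\lambda$. By Assumption 2, both $k+c_l\tilde z_l$ and $k+c_l\check z_l$ take values in $[0,k+c_l\bar z_l]$. By independence, they have the same conditional mean and variance. Lemma 1 therefore gives the same bound for both, and the second attains it. Averaging over $k$ proves the claim.

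Replacing all $L$ factors in turn yields $E\sqrt\lambda\le E\sqrt{\check\lambda}$. The formula for the stock follows because $E\lambda=M$ throughout $\mathbb F$ and $\Phi^{-1}(\alpha)>0$. ∎

### A.3. Proof of Proposition 2

If $M=0$, then every $c_l$ is zero and both bounds are trivial. Assume $M>0$.

*Upper bound.* Under any distribution in $\mathbb F$, the variable $W=\lambda/M=\sum_l w_l\tilde z_l/\mu_l$ satisfies

$$0\le W\le a',\qquad EW=1,\qquad \operatorname{Var}W=\sum_l w_l^2b_l^2\ge\frac{b'^2}{L}.$$

The last step uses $\sum_l w_l^2\ge1/L$. By Lemma 1,

$$E\sqrt W\le\psi(a',\operatorname{Var}W)\le\psi(a',b'^2/L)=\bar\Psi .$$

*Lower bound.* Since $a\ge b^2+1$, the variable $T=T(1,b^2,a)$ takes values in $[0,a]$, and hence in $[0,a_l]$ for every $l$. Therefore

$$\underline\Psi=E\sqrt T\le\psi(a_l,b^2)\le\psi(a_l,b_l^2)=E\sqrt{\check z_l/\mu_l}.$$

The two equalities are the equality case of Lemma 1. The first inequality is Lemma 1 with $u=a_l$, and the second holds because $b_l\le b$. By concavity of the square root,

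$$E\sqrt{\check\lambda/M}\ge\sum_l w_l\,E\sqrt{\check z_l/\mu_l}\ge\underline\Psi .$$

The distribution of the $\check z_l$ belongs to $\mathbb F$ by §A.2, so the lower bound follows. ∎

### A.4. Proof of Proposition 3

Proposition 2 gives $\rho\le1$. Let $W=\check\lambda/M$, so that $EW=1$. Using $0<\bar\Psi\le1$ and $|\sqrt W-1|\le|W-1|$, we obtain

$$\rho\ge E\sqrt W=1-\tfrac12E(\sqrt W-1)^2\ge1-\tfrac12\sum_l w_l^2b_l^2\ge1-\tfrac12b^2\max_l w_l .$$

This proves (2).

Now write $d_{pl}=\hat\lambda_{pl}\mu_l$ and $D_{pL}=\sum_{l\le L}d_{pl}$. Then

$$w_l=\frac{\sum_pY_{jp}d_{pl}}{\sum_pY_{jp}D_{pL}}\le\max_p\frac{d_{pl}}{D_{pL}}.$$

As $P$ is finite, (3) implies $\max_l w_l\to0$, and hence $\rho\to1$. ∎

To check the reading at $l=L$ mentioned in §4.3, suppose that $D_{pL}\to\infty$ and $d_{pL}/D_{pL}\to0$. Given $\epsilon>0$, choose $K$ such that $d_{pl}\le\epsilon D_{pl}$ for all $l>K$. Then $d_{pl}/D_{pL}\le\epsilon$ for $K<l\le L$, while each of the first $K$ shares tends to zero. Thus (3) holds.

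### A.5. Two Examples on the Hypotheses

These examples are not used in the proofs.

**Example 1.** Let $\lambda=\tilde z_1-\tilde z_2$, where $\tilde z_1\equiv1$ and $\tilde z_2\in[0,1]$ has mean $1/2$ and variance $1/8$. Then $\check z_2$ equals $1/4$ or $1$ with probabilities $2/3$ and $1/3$, so $E\sqrt{\check\lambda}=1/\sqrt3$. Placing the same probabilities on $3/4$ and $0$ is also feasible and gives the larger value $2/3$. A factor with a negative coefficient must therefore be replaced by its negative before Proposition 1 is applied.

**Example 2.** Take one path, served by the station, with $\hat\lambda_{pl}\mu_l=2^l$. Let $a_l=a$ and $b_l=b>0$ for all $l$. Total mean demand diverges, and the share of each fixed factor tends to zero. However, $w_L\ge1/2$, so $\operatorname{Var}(\check\lambda/M)\ge b^2/4$. Lemma 1 gives

$$\rho\le\frac{\psi(a,b^2/4)}{\psi(a,b^2/L)}\longrightarrow\psi(a,b^2/4)<1 .$$
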